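# Networked pointing system: Optimal parallax exponents for linear bearing-only localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stationary agents in the plane measure the bearings of a stationary target, which a network must locate and point at. Let $\sigma$ be the sine of the angle between the bearings. The estimator of Li et al. (2025) converges at a rate of order $\sigma^2$. We determine how far this exponent can be lowered by linear time-invariant estimators in which each agent's gains depend only on its own bearing. If the gains are $\alpha$-Hölder, $0<\alpha\le1$, the optimal exponent is exactly $2\alpha$. Thus no Lipschitz design of any order improves the exponent, while explicit bounded gains of Weierstrass type make it arbitrarily small. With $N$ states and bounded gains, the optimal exponent is of order $1/N$, even if the gains may depend on both bearings. The results concern exponents as $\sigma\to0$, and the constants depend on the design.

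**Keywords:** Networked control, bearing-only localization, convergence rate, lower bounds.

## 1. INTRODUCTION

Arrays of telescopes, antennas and cameras often have to aim at an object that few of their members can see. Zhang et al. (2014) treated this task for collinear agents, and Trinh et al. (2018) for agents that are given the desired angles between their headings. Li et al. (2025) removed both requirements. In their strategy, two sensing agents locate the target, the estimate spreads by consensus, and every agent turns toward its estimate. The target only has to lie off the line through the sensing agents. However, the convergence rate is quadratic in the parallax, which is small for a distant target.

Quadratic rates are familiar from related problems. The estimator of Li et al. is a consensus-and-projection flow in the sense of Shi et al. (2017). For two subspaces at a small angle, alternating projections and Douglas–Rachford splitting also have rates quadratic in the angle. Fält and Giselsson (2017) obtained a rate linear in the angle by tuning parameters to it, and proposed a nonlinear scheme that estimates it online. For condition number $\kappa$, Arjevani et al. (2016) showed that stationary $p$-step methods need order $\kappa^{1/p}$ iterations, a bound they attain using spectral knowledge of the whole problem. If only the smoothness constant is known, such methods need order $\kappa$ iterations (Arjevani and Shamir, 2016).

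The pointing network lies between these cases. Each sensing agent knows its own bearing exactly, but neither bearing determines the parallax. We study linear time-invariant estimators whose gains respect this division. The contributions are as follows.

- For each $\alpha\in(0,1]$, we construct an estimator with bounded $\alpha$-Hölder gains and rate at least a constant times $\sigma^{2\alpha}$. For $\alpha<1/2$, this exponent is smaller than that of the tuned projection methods above. For small $\sigma$, the pointing errors inherit the rate.
- We prove that no estimator in this class with $\alpha$-Hölder gains has an exponent below $2\alpha$, whatever its order and communication graph. The exponent of Li et al. is therefore optimal for Lipschitz gains.
- We attain the exponent $2/m$ with $34m+24$ states, and prove that $N$ states with bounded gains cannot give an exponent below $1/N$.

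The construction adapts the snowflake embedding of Assouad (1983). To our knowledge, its use to produce parallax-dependent damping from local gains is new.

## 2. PROBLEM FORMULATION

Consider $n$ stationary agents at $p_1,\dots,p_n\in\mathbb R^2$ and a stationary target $q_0$ distinct from all of them. Agent $i$ knows $p_i$ and controls its heading $h_i=[\cos\varphi_i,\sin\varphi_i]^T$. Put

$$z_i=\frac{q_0-p_i}{\|q_0-p_i\|}=[\cos\theta_i,\sin\theta_i]^T,\qquad Z_i=z_iz_i^T,\qquad M_i=I_2-Z_i .$$

Agents 1 and 2 are the sensing agents (SAs). Each measures its own $\theta_i$, and they exchange their states. The others are non-sensing agents (NSAs). Norms are Euclidean or spectral.

**Assumption 1.** The parallax $\sigma=|\sin(\theta_1-\theta_2)|$ is positive.

A *linear estimator of order $N$* is a real system

$$\dot x=Hx+Bp,\qquad \hat q=Cx+Ep,\qquad x\in\mathbb R^N,\quad p=[p_1^T,p_2^T]^T, \tag{1}$$

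whose gains $H,B,C,E$ are bounded functions of $(\theta_1,\theta_2)$, $2\pi$-periodic in each variable. Its error is $\tilde q=\hat q-q_0$. We call the estimator:

- **local**, if each gain is a function of $\theta_1$ plus a function of $\theta_2$, so that in particular $H=H_1(\theta_1)+H_2(\theta_2)$;
- **$\alpha$-Hölder**, if it is local and these functions are Hölder continuous with exponent $\alpha$;
- **exact**, if $x(t)$ is bounded and $\tilde q(t)\to0$ for every initial state and every $(p_1,p_2,q_0)$ satisfying Assumption 1.

Locality holds whenever each agent combines its position, its states and the states it receives, with coefficients depending only on its own measurement. The vector $x$ may include states of NSAs, on any graph.

Let $(H_o,B_o,C_o)$ be the observable part of (1), obtained by orthogonal projection along the unobservable subspace. This projection does not increase norms. For an exact estimator, $C_oe^{H_ot}\to0$. Hence $H_o$ is Hurwitz, and

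$$q_0=(E-C_oH_o^{-1}B_o)\,p. \tag{2}$$

The *rate* $r(\theta_1,\theta_2)$ is the least value of $-\operatorname{Re}\lambda$ over the eigenvalues $\lambda$ of $H_o$. Equivalently, it is the supremum of those $r'$ for which $\tilde q=O(e^{-r't})$ from every initial state. The estimator *has exponent $\gamma$* if $r/\sigma^\gamma$ is bounded below by a positive constant.

The estimator of Li et al. is

$$\dot{\hat q}_i=k_{ij}(\hat q_j-\hat q_i)-M_i(\hat q_i-p_i),\qquad\{i,j\}=\{1,2\}.$$

With $\bar k=k_{12}+k_{21}$, their characteristic polynomial can be written as

$$\lambda(\lambda+1)(\lambda+\bar k)(\lambda+\bar k+1)+k_{12}k_{21}\sigma^2 .$$

Its slow root is asymptotic to $-k_{12}k_{21}\sigma^2/(\bar k^2+\bar k)$, so the exponent is 2 for all positive gains.

**Problem 1.** Find the smallest exponent of an exact local estimator, given either the regularity of its gains or its order.

## 3. MAIN RESULTS

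### 3.1 Estimator and Pointing Controller

Fix an integer $m\ge1$. SA 1 keeps a chain of integrators with states $\hat q,\dot{\hat q},\dots,\hat q^{(m-1)}\in\mathbb R^2$. Each SA also keeps filter states $w_i$ and $y_i\in\mathbb R^2$. With $w=(w_1,w_2)$, the estimator is

$$\hat q^{(m)}=y_1+y_2,\qquad \dot w_i=-w_i+u_i,\qquad \dot y_i=-2y_i-V_i(\theta_i)w,\qquad i=1,2. \tag{3}$$

Here $V_i(\theta_i)$ is a linear map, and $u_i$ is linear in the chain states and $p_i$, with coefficients depending on $\theta_i$. Thus (3) is local. We will choose $u=(u_1,u_2)$ and $V_i$ so that, identically in the chain states,

$$(V_1+V_2)u=\sum_{k=1}^m\varepsilon^{k^2}\rho_k\,\tilde q^{(m-k)}, \tag{4}$$

where $\varepsilon>0$ is small and the scalar $\rho_k$ is comparable to $\sigma^{2\alpha k}$.

The gains are built from lacunary series. Given $\mu\in(0,1/2]$, put $D=\lfloor2/\mu\rfloor+1$ and fix an integer $b\ge2$ with

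$$b^{\mu D-2}\ge4\pi^2(D+1). \tag{5}$$

For $a\in[\mu,1-\mu]$, define $W^a:\mathbb R\to\mathbb C^D\cong\mathbb R^{2D}$ by

$$W^a_l(\theta)=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ D)}b^{-aj}e^{2\mathrm i\,b^j\theta},\qquad l=0,\dots,D-1 .$$

Viewing these as real vectors, put

$$\rho_{a,a'}=\big(W^a(\theta_1)-W^a(\theta_2)\big)^T\big(W^{a'}(\theta_1)-W^{a'}(\theta_2)\big).$$

We first give the design for $\alpha=1/m$, $m\ge2$. Take $\mu=1/m$ and

$$a_k=\frac{2k-1}{m}\quad(1\le k\le m/2),\qquad a_k=\frac{2k+1-m}{m}\quad(m/2<k<m).$$

All $a_k$ lie in $[\mu,1-\mu]$. The input $u_i$ consists of two $2\times2D$ matrices and one vector:

$$\begin{aligned}
u_i^-&=\sum_{1\le k\le m/2}\varepsilon^{k^2}\hat q^{(m-k)}W^{a_k}(\theta_i)^T,\\
u_i^+&=\sum_{m/2<k<m}\varepsilon^{k^2}\hat q^{(m-k)}W^{a_k}(\theta_i)^T,\\
u_i^0&=\varepsilon^{m^2}M_i(\hat q-p_i).
\end{aligned} \tag{6a}$$

Split $w_i$ in the same way. For $\{i,j\}=\{1,2\}$, set

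$$V_iw=(w_i^--w_j^-)W^{\mu}(\theta_i)+(w_i^+-w_j^+)W^{1-\mu}(\theta_i)+Z_iw_j^0 . \tag{6b}$$

The terms of (6b) have two roles.

- **Triangulation term.** We have $M_ip_i=M_iq_0$ and $Z_1M_2+Z_2M_1=(Z_1-Z_2)^2$. The matrix $Z_1-Z_2$ is symmetric and traceless, and its square has trace $2\sigma^2$. That square is therefore $\sigma^2I_2$, and
$$Z_1M_2(\hat q-p_2)+Z_2M_1(\hat q-p_1)=\sigma^2\tilde q. \tag{7}$$
This gives the term $k=m$ of (4), with $\rho_m=\sigma^2$.
- **Damping terms.** Summed over the two SAs, the first two terms give the rest of (4), with $\rho_k=\rho_{a_k,\mu}$ for $k\le m/2$ and $\rho_k=\rho_{a_k,1-\mu}$ for $m/2<k<m$. In both cases the two subscripts add up to $2k/m$.

The rest of the network is as in Li et al. Put $\hat q_1=\hat q_2=\hat q$. With neighbor sets $\mathcal N_i$ and weights $\omega_{ij}>0$, the NSA estimators and the pointing controllers are

$$\dot{\hat q}_i=\sum_{j\in\mathcal N_i}\omega_{ij}(\hat q_j-\hat q_i)\quad(i\ge3),\qquad \dot h_i=(I_2-h_ih_i^T)(\hat q_i-p_i)\quad(i\ge1). \tag{8}$$

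### 3.2 Convergence Analysis

The first lemma shows that the damping terms have the intended size. Its case $a=a'$ is a form of Assouad's embedding, from which we take the idea of distributing scales cyclically among coordinates. Allowing $a\ne a'$ lets all damping terms share two filter banks per SA, which keeps the order linear in $m$.

**Lemma 1.** *For $a,a'\in[\mu,1-\mu]$, the map $W^a$ is bounded and $a$-Hölder, and*

$$\kappa^{-1}\sigma^{a+a'}\le\rho_{a,a'}\le\kappa\,\sigma^{a+a'},$$

*where $\kappa$ depends only on $b$.*

*Proof.* Each $W^a$ is $\pi$-periodic, so we may assume $\sigma>0$. Let $\delta\in(0,\pi/2]$ be the distance from $\theta_1-\theta_2$ to $\pi\mathbb Z$, so that $\sigma=\sin\delta$. Choose $J\ge0$ with $\pi/(2b)<b^J\delta\le\pi/2$. Then

$$2\sigma/\pi\le b^{-J}\le b\sigma. \tag{9}$$

Put $d_j=e^{2\mathrm i b^j\theta_1}-e^{2\mathrm i b^j\theta_2}$. Since $|d_j|=2|\sin(b^j\delta)|$, we have $|d_J|\ge2/b$ and $|d_j|\le\pi\min\{1,b^{j-J}\}$. As both $a$ and $1-a$ are at least $\mu$,

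$$b^{-aj}|d_j|\le\pi\,b^{-aJ}\,b^{-\mu|j-J|}. \tag{10}$$

Because $0<\mu D-2\le\mu$, condition (5) implies $b^\mu\ge2$. Summing (10) gives

$$\|W^a(\theta_1)-W^a(\theta_2)\|\le3\pi b^{-aJ}\le3\pi b\,\sigma^a .$$

This proves boundedness, Hölder continuity and the upper bound.

For the lower bound, expand

$$\rho_{a,a'}=\sum_{j\equiv j'\ (\mathrm{mod}\ D)}b^{-aj-a'j'}\operatorname{Re}(d_j\overline{d_{j'}}).$$

The terms with $j=j'$ are nonnegative, and the one with $j=J$ is at least $4b^{-2}b^{-(a+a')J}$. Every other term has $s=|j-J|+|j'-J|\ge D$, and at most $4s$ pairs share a given $s$. By (10), these terms have total modulus at most $b^{-(a+a')J}$ times

$$\pi^2\sum_{s\ge D}4s\,b^{-\mu s}\le8\pi^2(D+1)b^{-\mu D}\le2b^{-2}.$$

Hence $\rho_{a,a'}\ge2b^{-2}b^{-(a+a')J}$, and (9) gives the claim. ∎

We say that (3) *starts at rest* if all its states other than $\hat q$ are initially zero.

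**Lemma 2.** *Let Assumption 1 and (4) hold, with $\kappa\ge2$, $\varepsilon=1/(4\kappa^2)$ and*

$$\kappa^{-1}\sigma^{2\alpha k}\le\rho_k\le\kappa\,\sigma^{2\alpha k},\qquad k=1,\dots,m. \tag{11}$$

*Put $c=\varepsilon^{2m-1}/(2\kappa^2)$. Then $\tilde q$ and its derivatives are $O(e^{-2c\sigma^{2\alpha}t})$ from every initial state. If (3) starts at rest, then $\tilde q(t)=\psi(t)\tilde q(0)$ for a nonincreasing scalar function $\psi$ satisfying*

$$0\le\psi(t)\le2e^{-c\sigma^{2\alpha}t},\qquad|\psi^{(k)}(t)|\le6^k\quad(0\le k<m).$$

*Proof.* Put $c_k=\varepsilon^{k^2}\rho_k$, $y=y_1+y_2$ and $\eta=(V_1+V_2)w$. By (3) and (4),

$$\tilde q^{(m)}=y,\qquad\dot y=-2y-\eta,\qquad\dot\eta=-\eta+\sum_{k=1}^mc_k\tilde q^{(m-k)} .$$

Thus $\chi(d/dt)\tilde q=0$, where

$$\chi(s)=s^{m+2}+3s^{m+1}+2s^m+\sum_{k=1}^mc_ks^{m-k}. \tag{12}$$

We use the criterion of Kurtz (1992): a polynomial with positive coefficients has distinct real roots if the square of each interior coefficient exceeds four times the product of its two neighbors. Set $c_0=\rho_0=2$, so that (11) also holds for $k=0$. We have $3^2>4\cdot2$. We also have $2^2>12c_1$, since $c_1\le\varepsilon\kappa\le1/8$. Finally,

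$$\frac{c_k^2}{c_{k-1}c_{k+1}}\ge\varepsilon^{-2}\kappa^{-4}=16,\qquad1\le k<m .$$

So $\chi$ has distinct negative roots $-r_1,\dots,-r_{m+2}$. They satisfy $\sum_jr_j=3$ and

$$\tau:=\sum_j\frac1{r_j}=\frac{c_{m-1}}{c_m}\le\frac1{2c\sigma^{2\alpha}} .$$

In particular every $r_j\ge1/\tau$, which proves the first claim.

At rest, the derivatives of $\tilde q$ of orders $1,\dots,m+1$ vanish at $t=0$. Taking Laplace transforms gives $\tilde q=\psi\,\tilde q(0)$, where $1-\psi$ is the step response of $\prod_jr_j/(s+r_j)$. Hence $\psi(t)=\Pr(X>t)$, where $X$ is a sum of independent exponential variables with rates $r_j$. This function is nonnegative and nonincreasing. Moreover,

$$\mathbb E\,e^{X/(2\tau)}=\prod_j\Big(1-\frac1{2\tau r_j}\Big)^{-1}\le\Big(1-\sum_j\frac1{2\tau r_j}\Big)^{-1}=2,$$

so Markov's inequality gives $\psi(t)\le2e^{-t/(2\tau)}$.

Differentiating $k$ times replaces $k$ factors $r_j/(s+r_j)$, each of $L^\infty$ gain one, by $r_j\big(1-r_j/(s+r_j)\big)$, each of gain at most $2r_j\le6$. This bounds $\psi^{(k)}$. ∎

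**Theorem 1.** *For every $\alpha\in(0,1]$ there are an exact $\alpha$-Hölder estimator of the form (3) and constants $c,K>0$ such that, under Assumption 1,*

$$r\ge2c\,\sigma^{2\alpha}.$$

*If the estimator starts at rest, then $\hat q$ moves monotonically along the segment from $\hat q(0)$ to $q_0$, with*

$$\|\tilde q(t)\|\le2e^{-c\sigma^{2\alpha}t}\|\tilde q(0)\|,$$

*and all its other states have norm at most $K\|\tilde q(0)\|$. For $\alpha=1/m$ with an integer $m\ge2$, the order is $34m+24$.*

*Proof.* We first arrange (4) and (11), with $\kappa\ge2$ independent of $\varepsilon$.

*Case $\alpha=1/m$, $m\ge2$.* Use (6). Identity (4) was checked in Section 3.1, and Lemma 1 gives (11). Every exponent in (6) is at least $1/m$, so the gains are $1/m$-Hölder. Here $D=2m+1$ and each $w_i$ has $8D+2$ entries. The order is therefore $2m+4+2(8D+2)=34m+24$.

*Case $\alpha=1$.* Take $m=1$ and keep only the triangulation term.

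*Other $\alpha$.* Choose an integer $\ell\ge1$ with $\ell(1-\alpha)\ge\alpha$. The interval $[1+\ell\alpha,1+\ell)$ then contains a multiple $m\alpha$ of $\alpha$. Put $\beta=(m\alpha-1)/\ell\in[\alpha,1)$ and $\mu=\min\{\alpha,1-\beta\}$, and define

$$\rho_k=(\rho_{\alpha,\alpha})^k\quad(k<m),\qquad\rho_m=\sigma^2(\rho_{\beta,\beta})^\ell .$$

Since $2+2\ell\beta=2m\alpha$, Lemma 1 gives (11).

Each power of $\rho_{\alpha,\alpha}$ or $\rho_{\beta,\beta}$ expands into a finite sum of products $f(\theta_1)g(\theta_2)$ of $\alpha$-Hölder functions. By (7), the right side of (4) is then a finite sum of terms

$$\Phi(\theta_i)\Psi(\theta_j)\,\xi,\qquad\{i,j\}=\{1,2\}.$$

Here $\Phi,\Psi$ are $\alpha$-Hölder matrices, and $\xi$ is either $M_j(\hat q-p_j)$ or one of $\dot{\hat q},\dots,\hat q^{(m-1)}$. For each term, append $\Psi(\theta_j)\xi$ to $u_j$. Let the corresponding block of $V_i$ be $\Phi(\theta_i)$, and that of $V_j$ be zero. This gives (4).

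In all cases, take $\varepsilon=1/(4\kappa^2)$ and apply Lemma 2. Since $M_i(\hat q-p_i)=M_i\tilde q$, the inputs $u_i$ are linear in $\tilde q,\dots,\tilde q^{(m-1)}$, with uniformly bounded coefficients. The states $w_i,y_i$ are obtained from these inputs through fixed stable filters and bounded gains. So they tend to zero from every initial state, and from rest they are bounded by a constant times $\|\tilde q(0)\|$. ∎

We now pass to the whole network, under the same graph condition as Li et al.

**Assumption 2.** Every NSA is reached by a directed path from an SA.

Let $\mathcal L$ be the graph Laplacian with the rows and columns of the SAs deleted. Under Assumption 2, its eigenvalues have positive real parts (Ren and Beard, 2005, with the SAs merged into one root). Let $\lambda_{\mathcal G}$ be the least of these real parts. The controller in (8) was analyzed by Trinh et al. (2020). We include an argument that also gives the rate.

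**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Run the estimator of Theorem 1 together with (8), from any initial estimator states. For each agent $i$, and all initial headings $h_i(0)$ with at most one exception,*

$$\|\hat q_i(t)-q_0\|+\|h_i(t)-z_i\|=O(e^{-r't})$$

*whenever $0<r'<\min\{2c\sigma^{2\alpha},\ \lambda_{\mathcal G},\ \|q_0-p_i\|\}$.*

*Proof.* The NSA errors $\tilde q_i=\hat q_i-q_0$ obey a linear system with matrix $-\mathcal L\otimes I_2$, driven by $\tilde q$. Hence $\tilde q_i=O(e^{-r't})$.

Put $\zeta=\varphi_i-\theta_i$ and $R=\|q_0-p_i\|$. Then (8) gives

$$\dot\zeta=-R\sin\zeta+[-\sin\varphi_i,\ \cos\varphi_i]\,\tilde q_i .$$

Fix $\delta\in(0,\pi/2)$. Eventually $\|\tilde q_i\|\le\frac12R\sin\delta$. From then on, whenever $\zeta$ is at distance at least $\delta$ from $\pi\mathbb Z$, it moves toward the nearest even multiple of $\pi$ with speed at least $\frac12R\sin\delta$. As $\delta$ is arbitrary, $\zeta$ converges to a multiple of $\pi$.

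Suppose two solutions tend to odd multiples of $\pi$. After shifting one by a multiple of $2\pi$, their difference $d$ tends to zero and satisfies $\dot d=(R+o(1))d$. This forces $d=0$, so at most one initial heading is exceptional. For every other heading we may assume $\zeta\to0$. Then $\dot\zeta=-(R+o(1))\zeta+O(e^{-r't})$, which gives $\zeta=O(e^{-r't})$. ∎

### 3.3 Optimality Analysis

The first lower bound needs neither locality nor continuity. It is a state-space counterpart of the bound of Arjevani et al. (2016).

**Theorem 3.** *Let (1) be exact, with $\|H\|,\|B\|,\|C\|,\|E\|\le G$. If $0<\sigma<1/G$, then $H_o$ has an eigenvalue of modulus at most $G(2G\sigma)^{1/N}$. In particular,*

$$r\le G(2G\sigma)^{1/N}.$$

*Proof.* Move $q_0$ by $tz_1$ and $p_2$ by $tM_2z_1$, with $t>0$ small. Both bearings are unchanged, and $\|M_2z_1\|=\sigma$. By (2),

$$\|E-C_oH_o^{-1}B_o\|\ge1/\sigma>G .$$

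So the observable part has order $N_o\ge1$. Let $\varrho\le G$ be the least modulus of an eigenvalue of $H_o$. Since $|\det H_o|$ is the product of the singular values,

$$\|H_o^{-1}\|\le\frac{G^{N_o-1}}{|\det H_o|}\le\frac1G\Big(\frac G\varrho\Big)^N .$$

Therefore $1/\sigma\le G+G(G/\varrho)^N\le2G(G/\varrho)^N$. ∎

The second bound compares two collinear measurement pairs with the two pairs obtained by mixing them. The idea resembles the fooling-set method of communication complexity (Kushilevitz and Nisan, 1997).

**Theorem 4.** *Let (1) be exact and $\alpha$-Hölder, $0<\alpha\le1$, of any order. There is an open dense set $\mathcal O\subset\mathbb R$ such that each $\theta_0\in\mathcal O$ has a neighborhood $\mathcal U$ and a constant $K$ with*

$$r(\theta_1,\theta_2)\le K\sigma^{2\alpha}\qquad\text{for all distinct }\theta_1,\theta_2\in\mathcal U .$$

*Proof.* Let $\nu(\theta)$ be the algebraic multiplicity of the eigenvalue zero of $H(\theta,\theta)$. This function is integer-valued and upper semicontinuous. In any open interval, it is therefore constant near a point where it attains its minimum. So the set $\mathcal O$ on which $\nu$ is locally constant is open and dense.

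Fix $\theta_0\in\mathcal O$. Choose a circle $\Gamma$ centered at zero such that all nonzero eigenvalues of $H(\theta_0,\theta_0)$ lie strictly outside it. On a small closed ball $\mathcal B$ of real matrices around $H(\theta_0,\theta_0)$, no eigenvalue lies on $\Gamma$, and exactly $\nu(\theta_0)$ lie inside. Their sum is

$$T(A)=\frac1{2\pi\mathrm i}\oint_\Gamma s\,\operatorname{tr}(sI-A)^{-1}\,ds .$$

This function is real and smooth on $\mathcal B$, even where the individual eigenvalues are not smooth (Kato, 1966, Chapter II).

Take distinct $\theta_1,\theta_2$ close to $\theta_0$. Put $\Delta_i=H_i(\theta_2)-H_i(\theta_1)$ and

$$g(u,v)=T\big(H(\theta_1,\theta_1)+u\Delta_1+v\Delta_2\big),\qquad0\le u,v\le1 .$$

By continuity, all these matrices lie in $\mathcal B$.

The corners $(0,0)$ and $(1,1)$ correspond to $H(\theta_1,\theta_1)$ and $H(\theta_2,\theta_2)$. Since $\nu$ is locally constant, all their eigenvalues inside $\Gamma$ are zero. Thus $g(0,0)=g(1,1)=0$.

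The other corners correspond to $H(\theta_1,\theta_2)$ and $H(\theta_2,\theta_1)$. Both bearing pairs occur in configurations satisfying Assumption 1. By exactness, neither matrix has an eigenvalue with positive real part. Thus $g(0,1)\le0$ and $g(1,0)\le0$, and

$$|g(0,1)|\le-g(0,1)-g(1,0)=\int_0^1\!\!\int_0^1\frac{\partial^2g}{\partial u\,\partial v}\,du\,dv\le K_1\|\Delta_1\|\,\|\Delta_2\|\le K\sigma^{2\alpha}.$$

Here $K_1$ bounds the second derivative of $T$ on $\mathcal B$.

The real parts of the eigenvalues of $H(\theta_1,\theta_2)$ inside $\Gamma$ are nonpositive and add up to $g(0,1)$. So each is at least $-K\sigma^{2\alpha}$. By Theorem 3, one of these eigenvalues belongs to $H_o$ once $\sigma$ is small. ∎

The answer to Problem 1 follows.

**Corollary 1.**

*(a) For $0<\alpha\le1$, the least exponent of an exact $\alpha$-Hölder estimator is $2\alpha$.*

*(b) Let $\gamma_N$ be the infimum of the exponents of exact local estimators of order at most $N$. For $N\ge92$,*

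$$\frac1N\le\gamma_N\le\frac{68}{N-57}.$$

*The same bounds hold if locality is dropped.*

*Proof.* Part (a) combines Theorems 1 and 4. In (b), the lower bound follows from Theorem 3. For the upper bound, apply Theorem 1 with $\alpha=1/m$, where $m=\lfloor(N-24)/34\rfloor\ge(N-57)/34$. ∎

## 4. EXAMPLE AND CONCLUSIONS

Place the SAs at $[\pm1,0]^T$ and the target at $[0,R]^T$, so that $\sigma=2R/(1+R^2)$. As $R\to\infty$, the time constant of the estimator of Li et al. grows like $R^2$. For $m=2$, the polynomial (12) is

$$s^2(s+1)(s+2)+\varepsilon\,\|W^{1/2}(\theta_1)-W^{1/2}(\theta_2)\|^2\,s+\varepsilon^4\sigma^2 .$$

Its slow part has stiffness of order $\sigma^2$ and damping of order $\sigma$, although no gain depends on both bearings. The time constant is $O(R)$. For each fixed $m\ge2$, design (6) has time constant $O(R^{2/m})$.

For local linear estimators, the optimal parallax exponent is thus twice the Hölder exponent of the gains. For a fixed number of states, it is inversely proportional to that number, up to a constant factor. Direct triangulation from both bearings is consistent with these bounds, because it uses a gain of size at least $1/\sigma$.

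The constants in our construction are poor and deteriorate as $\alpha\to0$, so we claim no advantage at moderate parallax. Theorem 4 does not cover nonlinear or time-varying estimators, or gains that depend on positions. The sharp constant in Corollary 1(b) and the effect of time-varying bearing noise are left open.
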